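# Geometrically Shrinking Perturbations for Minimax Regret in Rank-$k$ Bandit Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract**—In rank-$k$ bandit phase retrieval, a learner plays $n$ vectors $a$ from the unit ball of $\mathbb R^d$ and receives noisy rewards $a^\top Ma$, where $M$ is unknown, positive semidefinite, and of rank at most $k$. The minimax regret is known to be $\tilde\Theta(d\sqrt n)$ for $k=1$, but polynomial gaps have remained at higher ranks. This paper determines it for all $d$, $k$ and $n$, up to logarithmic factors. The rank has no effect on the rate while $k\le\sqrt d$. At larger ranks, the regret passes through a regime of order $(dk)^{1/3}n^{2/3}$ and settles at $k^{1/2}d^{3/4}\sqrt n$, which is $d^{5/4}\sqrt n$ at full rank. The upper bound needs no eigengap. It is attained by a polynomial-time policy that shrinks its perturbations along a geometric sequence of scales and stops shrinking them early. The lower bound has no logarithmic loss and follows from integration by parts on adaptively chosen rotation groups. The same rate holds for bilinear bandits on Euclidean balls.

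## I. Introduction

Low-rank bandits model rewards that depend on pairwise interactions between features. They can be treated as linear bandits in dimension $d^2$, at a regret of $\tilde O(d^2\sqrt n)$. Jun *et al.* [1] and Lu *et al.* [2] improved this to $\tilde O(d^{3/2}\sqrt{kn})$ at rank $k$ and conjectured that this order is optimal. Jang *et al.* [3] obtained $\tilde O(d^{3/2}\sqrt n)$ for bilinear rewards. These results allow general action sets.

More is known on the unit ball. Lattimore and Hao [4] proved that the rank-one problem has minimax regret $\tilde\Theta(d\sqrt n)$. They named the extension to higher ranks as perhaps the most natural question left open. Huang *et al.* [5] applied the noisy power method [6] at higher ranks. Their $d\sqrt n$ bound carries a factor depending on the eigengap, and their gap-free bounds grow as $n^{2/3}$ or faster. In [7], the rank-one theory was extended to other link functions.

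Bandit principal component analysis [8] is an adversarial counterpart in which the matrix changes every round and there is no additive noise. Blanchard *et al.* [9] recently showed that its minimax regret is $\tilde\Theta(k\sqrt{dn})$. Their lower bound uses an adaptive adversary that keeps modifying a hidden subspace, so it does not apply to a fixed matrix.

For a fixed matrix, these works leave the coefficient of $\sqrt n$ between $d$ and $d^{3/2}$. This paper shows that, up to logarithmic factors, the minimax regret is

$$
\Psi(d,k,n)=\min\Big\{n,\ d\sqrt n+\min\big\{(dk)^{1/3}n^{2/3},\ k^{1/2}d^{3/4}\sqrt n\big\}\Big\}. \tag{1}
$$

Our contributions are the following.

- We give a polynomial-time policy with regret $O(\Psi\log^5(dn))$. It learns the curvature of the reward only to resolution $\epsilon\sqrt d$, where $\epsilon$ is the accuracy of its final action.
- We prove that every policy has worst-case regret $\Omega(\Psi)$, even if it may play any matrix in the nuclear-norm unit ball.
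- We deduce that (1) is also the minimax rate of bilinear bandits on Euclidean balls.

Several ingredients have precedents. Exploration in an ellipsoid appears in [10], and preconditioning by a shifted matrix appears in [11]. The hidden high-reward subspace is shared with [9]. As we recall them, the lower bounds for convex bandits in [12] also weigh learning a hidden geometry against exploring without it, and the exponent $5/4$ has appeared there. Our lower bound combines the integration by parts behind the van Trees inequality [13] with conditioning on adaptive matrix–vector products, as in [14]. The versions needed here are proved in full.

Section II defines the problems. Section III presents the policy, and Section IV presents the lower bound. Section V combines them, and Section VI concludes. The proofs are in the appendices.

*Notation:* $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ and $\|\cdot\|_*$ are the Frobenius and nuclear norms. We write $\langle X,Z\rangle=\operatorname{tr}(X^\top Z)$, $[X,Z]=XZ-ZX$, and $|E|=(E^2)^{1/2}$ for symmetric $E$. All projectors are orthogonal. The symbol $O(\cdot)$ hides absolute constants only.

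**Table I: Main symbols**

| Symbol | Meaning |
|---|---|
| $d,\ k,\ n$ | Dimension, rank bound, horizon |
| $\lambda,\ D$ | Largest eigenvalue of $M$, and $D=\lambda I-M$ |
| $\epsilon$ | Target accuracy, or spike height in the lower bound |
| $\gamma,\ H$ | Scale and shape of the perturbations |
| $\ell$ | $\lceil c\log(dn)\rceil\ge64$, with $c$ a large absolute constant |
| $P,\ v,\ \Delta$ | Hidden projector, hidden direction, plateau height |

## II. System Model

### A. The Two Bandit Problems

Let $d\ge2$, $1\le k\le d$ and $n\ge1$ be known to the learner. The noises $\eta_t$ are independent standard Gaussians. Policies may be adaptive and randomized.

In *rank-$k$ bandit phase retrieval*, the unknown matrix satisfies $0\preceq M\preceq I$ and $\operatorname{rank}M\le k$. In round $t$, the learner plays $a_t$ with $\|a_t\|\le1$ and observes $Y_t=a_t^\top Ma_t+\eta_t$. The regret is

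$$
R_n=\mathbb E\sum_{t=1}^n\big(\|M\|-a_t^\top Ma_t\big).
$$

In the *bilinear bandit*, the unknown $\Theta\in\mathbb R^{d\times d}$ satisfies $\|\Theta\|\le1$ and $\operatorname{rank}\Theta\le k$. The learner plays $x_t,y_t$ in the unit ball, observes $x_t^\top\Theta y_t+\eta_t$, and competes with $\|\Theta\|$.

In either problem, $R^*(d,k,n)$ is the infimum over policies of the worst-case regret.

### B. Common Formulations

For the upper bound, we consider quadratic rewards under a weaker assumption.

**Assumption 1.** $M$ is symmetric, $\operatorname{rank}M\le k$, and $\lambda:=\lambda_{\max}(M)=\|M\|\le1$.

A unit action $a$ then has regret $a^\top Da\in[0,2\lambda]$. The bilinear bandit is covered, with dimension $2d$ and rank $2k$, by

$$
M=\begin{pmatrix}0&\Theta\\ \Theta^\top&0\end{pmatrix}.
$$

Indeed, a unit vector $a=(p,q)$ has mean reward $2p^\top\Theta q$. Since $2\|p\|\|q\|\le1$, we can write $2pq^\top=xy^\top$ with $x,y$ in the unit ball.

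For the lower bound, we take $M\succeq0$ and enlarge the action set. The learner may play any symmetric $E_t$ with $\|E_t\|_*\le1$, and it observes

$$
Y_t=\langle E_t,M\rangle+\eta_t. \tag{2}
$$

The best mean reward is still $\|M\|$. The choices $E_t=a_ta_t^\top$ and $E_t=\frac12(x_ty_t^\top+y_tx_t^\top)$ show that a lower bound for (2) applies to both problems.

## III. Proposed Policy with Shrinking Perturbations

Assumption 1 holds throughout this section.

### A. Definition of a Frame

The policy perturbs a reference action within an ellipsoid that is short in the directions where the reward falls quickly.

**Definition 1 (Frame).** Let $\hat M$ be symmetric with rank at most $k$. Let $\hat\lambda$ be its largest eigenvalue and $\hat u$ a corresponding unit eigenvector. For $\gamma\in(0,2]$, put

$$
H=(\hat\lambda+\gamma)I-\hat M,\qquad \Xi=H^{-1/2}(M-\hat M)H^{-1/2}.
$$

The pair $(\hat M,\gamma)$ is a *frame* if $\|\Xi\|\le1/2$.

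For example, $(0,\gamma)$ is a frame whenever $\lambda\le\gamma/2$.

**Lemma 1.** *A frame satisfies*

$$
|\lambda-\hat\lambda|\le\frac\gamma2,\qquad \hat u^\top M\hat u\ge\hat\lambda-\frac\gamma2,\qquad \frac23D\preceq H\preceq2D+3\gamma I. \tag{3}
$$

*For any $z,z'$ in the unit ball, four rounds of total regret at most $54\gamma$ yield $z^\top H^{-1/2}MH^{-1/2}z'$ plus centered Gaussian noise of known variance at most $81/\gamma^2$.*

*Proof:* See Appendix A. ∎

### B. A Noisy Power Test

A *$\sigma$-query* to a symmetric operator $K$ takes $z,z'$ in the unit ball. It returns $z^\top Kz'$ plus fresh centered Gaussian noise of known variance at most $\sigma^2$. Put $c_0=1/128$.

**Lemma 2.** *Let $K$ be symmetric on a space of dimension at most $d$, with $\|K\|\le1$. Suppose that at most $r$ of its eigenvalues exceed $-c_0$, where $1\le r\le d$. Let $\sigma\ge1$ and $1/(240n)\le\alpha\le1$. There is a procedure $\mathrm{Test}(K,r,\alpha)$ that makes*

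$$
O\Big(\ell^4\sigma^2\Big(\frac{d^2}{\alpha}+\frac{dr}{\alpha^2}\Big)\Big) \tag{4}
$$

*$\sigma$-queries and returns either a unit vector $z$ or "none". With probability at least $1-(dn)^{-3}$, a returned vector satisfies $z^\top Kz\ge-\alpha$, and "none" is returned only if $\lambda_{\max}(K)\le\alpha$.*

*Proof:* See Appendix B. ∎

### C. Refinement of the Perturbation Scale

**Lemma 3.** *Given a frame $(\hat M,\gamma)$, there is a procedure that, with probability at least $1-O(k)(dn)^{-3}$, returns a frame $(\hat M',\gamma/2)$ and incurs regret $O(\ell^4kd^2/\gamma)$.*

*Proof:* See Appendix C. ∎

Algorithm 1 combines these procedures. Its queries are obtained from Lemma 1 for the current frame by subtracting known terms. It halts after round $n$, whichever step it has reached.

---

**Algorithm 1:** Exploration with shrinking perturbations

**Input:** $d$, $k$, $n$, and $\epsilon\in[1/n,1]$.

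1. *Find the scale of $M$.* Set $\hat M=0$ and $\gamma=2$. While $\gamma>\epsilon$, run $\mathrm{Test}(M/\gamma-I/8,\ d,\ 1/16)$.
   - If it returns a vector $z_0$, set $\gamma_0=\gamma$ and go to Step 2.
   - Otherwise, halve $\gamma$.

   If the loop ends without a vector, play a fixed unit vector in all remaining rounds.

2. *Refine.* While $\gamma>\epsilon\sqrt d$, replace the frame using Lemma 3.

3. *Bisect.* Set $\mu_-=\max\{\hat\lambda-\gamma/2,\ \gamma_0/16\}$ and $\mu_+=\hat\lambda+\gamma/2$. Set $a=\hat u$ if the first term attains the maximum, and $a=z_0$ otherwise. While $\mu_+-\mu_->\epsilon/4$, let $\mu$ be the midpoint and run $\mathrm{Test}(K_\mu,\ k,\ \epsilon/(24\gamma))$, where
   $$K_\mu=\tfrac12H^{-1/2}(M-\mu I)H^{-1/2}.$$
   - If it returns $z$, set $\mu_-=\mu$ and $a=H^{-1/2}z/\|H^{-1/2}z\|$.
   - Otherwise, set $\mu_+=\mu$.

4. *Commit.* Play $a$ in all remaining rounds.

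---

### D. Regret and the Optimal Number of Refinements

**Theorem 1.** *Under Assumption 1, Algorithm 1 has regret*

$$
R_n\le n\epsilon+O(\ell^5)\Big(\frac{d^2}{\epsilon}+\min\Big\{\frac{dk}{\epsilon^2},\ \frac{kd^{3/2}}{\epsilon}\Big\}\Big). \tag{5}
$$

*Proof:* See Appendix D. ∎

**Remark 1.** Up to logarithms, refining down to scale $\gamma$ costs $kd^2/\gamma$. Bisecting at that scale costs $d^2/\epsilon+dk\gamma/\epsilon^2$. Each refinement doubles the first cost and halves the last term of the second, and the two balance at $\gamma=\epsilon\sqrt d$. Refining all the way to $\gamma=\epsilon$ would give only $d\sqrt{kn}$.

## IV. Lower Bound for Arbitrary Policies

We now work in model (2).

### A. Definitions and Prior

Let $\theta=(P,v)$, where $P$ is a projector of rank $k$ and $v$ is a unit vector in its range. An orthogonal matrix $U$ acts by $U\theta=(UPU^\top,Uv)$. We draw $\theta$ from the invariant probability measure $\rho$ and set

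$$
M=\Delta P+\epsilon vv^\top. \tag{6}
$$

The reward is thus a plateau of height $\Delta$ carrying a spike of height $\epsilon$. Since we bound the regret averaged over $\rho$, we may condition on the policy's random seed and assume that the policy is deterministic.

For a projector $\Pi$, let $\mathcal O(\Pi)$ be the group of orthogonal matrices fixing $\ker\Pi$ pointwise. All maps below are Borel measurable.

**Definition 2 (Admissibility).** Let $\theta\mapsto\Pi(\theta)$ be projector-valued. A function $f$ is *$\Pi$-invariant* if $f(U\theta)=f(\theta)$ for all $\theta$ and all $U\in\mathcal O(\Pi(\theta))$. The map $\Pi$ is *admissible* if:

1. it is itself $\Pi$-invariant; and
2. $U\theta\sim\rho$ whenever $\theta\sim\rho$ and, given $\theta$, the matrix $U$ is Haar distributed on $\mathcal O(\Pi(\theta))$.

The constant map $\Pi=I$ is admissible. The next lemma produces further examples.

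**Lemma 4.** *Let $\Pi$ be admissible, and let $V(\theta)\supseteq\ker\Pi(\theta)$ be a subspace-valued $\Pi$-invariant function. Then the projectors onto $(V+PV)^\perp$ and onto $(V+\ker P)^\perp$ are admissible.*

*Proof:* See Appendix E. ∎

### B. Regret Analysis

Define the skew-symmetric score

$$
\Gamma_t=\sum_{s\le t}\eta_s[E_s,M].
$$

**Lemma 5.** *Let $\Pi$ and $C$ be functions of $(\theta,Y_1,\dots,Y_{t-1})$, with $C=\Pi C\Pi\succeq0$ bounded. Suppose that, for each fixed value of the observations, $\Pi$ is admissible and $C$ is $\Pi$-invariant. Then, for $N=P$ and for $N=vv^\top$,*

$$
\mathbb E\big[\operatorname{tr}(\Pi)\langle C,N\rangle\big]=\mathbb E\big[\operatorname{tr}(\Pi N)\operatorname{tr}C\big]-2\,\mathbb E\langle\Pi NC,\Gamma_{t-1}\rangle. \tag{7}
$$

*Proof:* See Appendix E. ∎

**Theorem 2.** *In model (2) with the prior (6), every policy satisfies the following bounds on its average regret.*

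*(a) If $64\le k\le d/36$ and $\Delta,\epsilon\in(0,1/2]$, then*

$$
R_n\ge2^{-18}\min\Big\{n\epsilon,\ \frac{kd^2}{\Delta},\ \frac{kd\Delta}{\epsilon^2}\Big\}. \tag{8}
$$

*(b) If $k=1$, $\Delta=0$ and $\epsilon=\min\{1,d/(16\sqrt n)\}$, then $R_n\ge\frac1{64}\min\{n,d\sqrt n\}$.*

*Proof:* See Appendix F. ∎

**Remark 2.** The three terms in (8) are the costs of ignoring the spike, learning the plateau, and searching for the spike without knowing the plateau. The main difficulty is that a policy can learn a few plateau directions and then play them many times at little cost. The proof holds such directions fixed and applies (7) to the rotations that remain.

## V. The Minimax Regret

**Corollary 1.** *There are absolute constants $c_1,c_2>0$ such that, for both rank-$k$ bandit phase retrieval and the bilinear bandit,*

$$
c_1\Psi(d,k,n)\le R^*(d,k,n)\le c_2\Psi(d,k,n)\log^5(dn)
$$

*for all $d\ge2$, $1\le k\le d$ and $n\ge1$.*

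*Proof:* See Appendix G. ∎

For $k\le\sqrt d$, the rate is $\min\{n,d\sqrt n\}$, as at rank one. Table II gives the remaining cases.

**Table II: Order of $\Psi$ when $k\ge\sqrt d$**

| Horizon | Rate |
|---|---|
| $n\le d^2$ | $n$ |
| $d^2\le n\le d^4/k^2$ | $d\sqrt n$ |
| $d^4/k^2\le n\le kd^{5/2}$ | $(dk)^{1/3}n^{2/3}$ |
| $n\ge kd^{5/2}$ | $k^{1/2}d^{3/4}\sqrt n$ |

**Remark 3.** Part of the literature bounds the Frobenius norm of the parameter by one. The hard instances in Appendix G have $\|M\|_F\le\Delta\sqrt k+\epsilon\le1$ once $n\ge k^2d^{5/2}$. For these horizons, Corollary 1 therefore holds under that normalization as well.

## VI. Conclusion

We have determined, up to logarithmic factors, the minimax regret of bandit phase retrieval and of bilinear bandits on Euclidean balls at every rank and horizon. Its dependence on the rank comes from a trade-off between learning where exploration is cheap and exploring without that knowledge. The analysis assumes Gaussian noise and a known rank bound. The exact logarithmic factors and the rates for general action sets remain open.

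## Appendix A: Proof of Lemma 1

Since $\|\Xi\|\le1/2$,

$$
\tfrac12H\preceq(\hat\lambda+\gamma)I-M\preceq\tfrac32H.
$$

We have $\lambda_{\min}(H)=\hat u^\top H\hat u=\gamma$. Comparing smallest eigenvalues gives $\hat\lambda+\gamma-\lambda\in[\gamma/2,3\gamma/2]$. Evaluating at $\hat u$ gives $\hat u^\top M\hat u\ge\hat\lambda-\gamma/2$. The middle matrix equals $D+(\hat\lambda+\gamma-\lambda)I$, which gives the rest of (3).

Put $p=\frac{\sqrt\gamma}4H^{-1/2}z$ and $p'=\frac{\sqrt\gamma}4H^{-1/2}z'$. For $s,s'\in\{\pm1\}$, let $x_{ss'}=\hat u+sp+s'p'$. Then

$$
\tfrac12\le\|x_{ss'}\|\le\tfrac32,\qquad\|H^{1/2}x_{ss'}\|\le\tfrac32\sqrt\gamma.
$$

Play $x_{ss'}/\|x_{ss'}\|$ and call the reward $Y_{ss'}$. By (3), each of these four rounds has regret at most $4\cdot\frac32\cdot\frac94\gamma=13.5\gamma$. The statistic

$$
\frac2\gamma\sum_{s,s'}ss'\|x_{ss'}\|^2Y_{ss'}
$$

is Gaussian with mean $\frac{16}\gamma p^\top Mp'=z^\top H^{-1/2}MH^{-1/2}z'$. Its variance is $4\gamma^{-2}\sum\|x_{ss'}\|^4\le81/\gamma^2$. ∎

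## Appendix B: Proof of Lemma 2

For any $z$ and $s>0$, at most $d\lceil\sigma^2\|z\|^2/s^2\rceil$ queries yield $Kz+\mathcal N(0,s^2I)$. To obtain it, average repeated queries for each coordinate and add independent Gaussian noise to make the variance exactly $s^2$.

**The procedure.** Set

$$
J=\lceil\ell/\alpha\rceil+1,\qquad\Lambda=2\ell\,(d/c_0+rJ),\qquad J'=\ell/c_0,\qquad\nu=\frac{\sqrt\alpha}{24J'}.
$$

Starting from $z_0=0$, compute $z_{j+1}=(I+K)z_j+\xi_j$ with $\xi_j\sim\mathcal N(0,I)$. If $\|z_j\|^2\le\Lambda$ for all $j\le J$, return "none". Otherwise, stop at the first iterate that violates this inequality and call it $y_0$. Then compute

$$
y_{j+1}=(I+K)y_j+\xi'_j,\qquad\xi'_j\sim\mathcal N\Big(0,\frac{\nu^2\|y_j\|^2}{d\ell}I\Big),\qquad0\le j<J',
$$

and return $y_{J'}/\|y_{J'}\|$. The two phases use at most $Jd\lceil\sigma^2\Lambda\rceil$ and $J'd\lceil\sigma^2d\ell/\nu^2\rceil$ queries, respectively. This gives (4).

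**The answer "none".** For the analysis, continue the first recursion to time $J$ with fresh noise. The $\xi_j$ are then i.i.d. Along a unit eigenvector with eigenvalue $\kappa$, the coordinate of $z_j$ is a centered Gaussian of variance $\sum_{i<j}(1+\kappa)^{2i}$.

If some $\kappa>\alpha$, its standard deviation at time $J$ is at least $(1+\alpha)^{J-1}\ge2^\ell$. The probability of "none" is then at most $\sqrt\Lambda\,2^{-\ell}$.

**A returned vector.** For $\kappa\le0$, the variance above is at most $\min\{J,1/|\kappa|\}$. Hence, outside an event of probability $2d(J+J')e^{-\ell/2}$:

- every such coordinate has square at most $\ell\min\{J,1/|\kappa|\}$ at all times $j\le J$; and
- $\|\xi'_j\|\le\nu\|y_j\|$ for all $j<J'$.

The numbers $J$, $J'$ and $\Lambda$ are bounded by a fixed polynomial in $d,n,\ell$. The two failure probabilities therefore sum to at most $(dn)^{-3}$ when the constant in $\ell$ is large enough.

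Let $T_+$, $T_0$ and $T_-$ be the spectral projectors of $K$ for $(0,1]$, $(-c_0,0]$ and $[-1,-c_0]$. On the good event,

$$
\|(T_0+T_-)y_0\|^2\le\frac\Lambda2<\|T_+y_0\|^2,\qquad
\big\||K|^{1/2}T_0y_0\big\|^2\le\ell r\le\frac{\alpha}{64}\|T_+y_0\|^2. \tag{9}
$$

Consider the three pairs

$$
(T,q)=(T_0+T_-,\ 1),\qquad(|K|^{1/2}T_0,\ 1),\qquad(T_-,\ 1-c_0).
$$

Each satisfies $\|T\|\le1$ and $\|T(I+K)y\|\le q\|Ty\|$. For each pair, put $x_j=\|Ty_j\|/\|T_+y_j\|$.

As long as $\|y_j\|\le3\|T_+y_j\|$, we have $\|T_+y_{j+1}\|\ge(1-3\nu)\|T_+y_j\|$, and so $x_{j+1}\le(qx_j+3\nu)/(1-3\nu)$. Since $3\nu J'=\sqrt\alpha/8$, this gives

$$
x_j\le\frac87\Big(q^jx_0+\frac{\sqrt\alpha}8\Big). \tag{10}
$$

For the first pair, (9) and (10) give $x_j\le9/7$. The condition $\|y_j\|\le3\|T_+y_j\|$ thus persists by induction.

For the other two pairs, (9), (10) and $(1-c_0)^{J'}\le e^{-\ell}\le\sqrt\alpha/8$ give $x_{J'}\le\frac27\sqrt\alpha$. Consequently, $y=y_{J'}$ satisfies

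$$
y^\top Ky\ge-\big\||K|^{1/2}T_0y\big\|^2-\|T_-y\|^2\ge-\alpha\|y\|^2.\qquad∎
$$

## Appendix C: Proof of Lemma 3

Lemma 1 provides $\sigma$-queries to $\Xi$ with $\sigma=9/\gamma$. The matrix $\Xi$ has rank at most $2k$ and norm at most $1/2$, so $\|\Xi\|_*\le k$. Put $\beta=1/240$.

**Finding the large directions.** Maintain an orthonormal list, initially empty. Let $Q$ project onto its span, and let $Q^\perp=I-Q$. Run Test, with $r=d$ and $\alpha=\beta$, on the compressions of $\Xi-2\beta I$ and $-\Xi-2\beta I$ to the range of $Q^\perp$. If either call returns a vector, append one such vector and repeat. Stop when both calls return "none" or $Q=I$.

Suppose that the calls succeed. Every appended $z$ has $|z^\top\Xi z|\ge\beta$, and these values sum to at most $\|\Xi\|_*$. The list therefore has at most $240k$ members. At termination, $\|Q^\perp\Xi Q^\perp\|\le3\beta$.

**Estimating $\Xi$.** For each listed $z$, estimate $\Xi z$ with noise $\mathcal N(0,s^2I)$, where $s=\beta/(3\sqrt{d\ell})$. A standard Gaussian matrix with at most $d$ rows and $d$ columns has norm at most $2\sqrt d+\sqrt\ell$ with probability at least $1-e^{-\ell/2}$ [15]. We thus obtain $X$ with $\|X-\Xi Q\|\le\beta$. Since

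$$
\Xi=\Xi Q+(\Xi Q)^\top Q^\perp+Q^\perp\Xi Q^\perp,
$$

the symmetric part $\hat\Xi$ of $X+X^\top Q^\perp$ is within $5\beta=1/48$ of $\Xi$.

Keep the $k$ eigenvalues of largest magnitude in $H^{-1/2}\hat MH^{-1/2}+\hat\Xi$, and write the result as $H^{-1/2}\hat M'H^{-1/2}$. Because $H^{-1/2}MH^{-1/2}$ has rank at most $k$, this truncation at most doubles the error. By (3),

$$
\pm(M-\hat M')\preceq\tfrac1{24}H\preceq\tfrac1{24}(2D+3\gamma I). \tag{11}
$$

**The new frame.** Evaluating (11) at a top eigenvector of $M$ gives $\hat\lambda'\ge\lambda-\gamma/8$. Hence

$$
H'=(\hat\lambda'+\gamma/2)I-\hat M'\succeq\tfrac{11}{12}D+\tfrac\gamma4I\succeq\tfrac1{12}(2D+3\gamma I).
$$

Together with (11), this gives $\pm(M-\hat M')\preceq H'/2$, so $(\hat M',\gamma/2)$ is a frame.

The procedure makes $O(\ell^4\sigma^2kd^2)$ queries, each of regret at most $54\gamma$. A union bound over its $O(k)$ calls gives the stated probability. ∎

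## Appendix D: Proof of Theorem 1

Until the first failure of a subroutine, there are $O(\ell)$ direct calls to Test and $O(\ell)$ calls to Lemma 3. Failures therefore contribute at most $2n\cdot O(k\ell)(dn)^{-3}=O(1)$ to the regret. Assume that none occurs. Regret is nonnegative in every round, so halting at round $n$ can only decrease the costs below.

**Step 1.** The pair $(0,2)$ is a frame. An answer "none" gives $\lambda\le3\gamma/16$, so $(0,\gamma/2)$ is again a frame. If the loop ends without a vector, every unit action has regret at most $2\lambda\le\gamma\le\epsilon$. Otherwise,

$$
\gamma_0/16\le z_0^\top Mz_0\le\lambda\le\gamma_0/2. \tag{12}
$$

By Lemmas 1 and 2, the call at scale $\gamma$ costs $O(\ell^4d^2/\gamma)$. These costs sum to $O(\ell^4d^2/\epsilon)$.

**Step 2.** This step is empty if $\epsilon\sqrt d\ge2$. Otherwise, by Lemma 3, it costs $O(\ell^4kd^{3/2}/\epsilon)$, and in that case $kd^{3/2}/\epsilon\le2dk/\epsilon^2$. The final scale satisfies

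$$
\epsilon/2\le\gamma\le\min\{\gamma_0,\ \epsilon\sqrt d\}. \tag{13}
$$

**Step 3.** We first check the hypotheses of Lemma 2. By (13), $\alpha=\epsilon/(24\gamma)$ lies in $[1/(48n),1/12]$. For each tested $\mu$,

$$
2K_\mu=\Xi-I+(\hat\lambda+\gamma-\mu)H^{-1},\qquad\hat\lambda+\gamma-\mu\in[\gamma/2,3\gamma/2]. \tag{14}
$$

Since $H\succeq\gamma I$, this gives $\|K_\mu\|\le1$.

For $u\in\ker M$, (3), (12) and (13) give $u^\top Hu\le(2\lambda+3\gamma)\|u\|^2\le4\gamma_0\|u\|^2$. As $\mu\ge\gamma_0/16$, the vector $z=H^{1/2}u$ satisfies

$$
z^\top K_\mu z=-\tfrac\mu2\|u\|^2\le-c_0\|z\|^2.
$$

These vectors form a subspace of codimension at most $k$. Hence at most $k$ eigenvalues of $K_\mu$ exceed $-c_0$.

If Test returns "none", then $M-\mu I\preceq2\alpha H$. Evaluating at a top eigenvector of $M$ and using (3) gives $\lambda\le\mu+6\alpha\gamma=\mu+\epsilon/4$.

If Test returns $z$, put $u=H^{-1/2}z$. By (14),

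$$
-2\alpha\le u^\top(M-\mu I)u\le-\tfrac12+\tfrac32\gamma\|u\|^2.
$$

Thus $\gamma\|u\|^2\ge1/6$, and $u^\top Mu/\|u\|^2\ge\mu-12\alpha\gamma=\mu-\epsilon/2$.

The inequalities $a^\top Ma\ge\mu_--\epsilon/2$ and $\lambda\le\mu_++\epsilon/4$ hold initially by (3) and (12). We have shown that each iteration preserves them, so the final action has regret at most $\epsilon$.

There are $O(\ell)$ iterations. By Lemmas 1 and 2, their total regret is $O(\ell^5)(d^2/\epsilon+dk\gamma/\epsilon^2)$, where $\gamma\le\min\{2,\epsilon\sqrt d\}$.

**Step 4** costs at most $n\epsilon$. Adding the four costs gives (5). ∎

## Appendix E: Proofs of Lemmas 4 and 5

**Lemma 4.** Let $S(\theta)$ denote either $V+PV$ or $V+\ker P$. Fix $\theta_0$, and let $\mathcal G$ be the group of orthogonal matrices fixing $V(\theta_0)$ pointwise. Then $\mathcal G\subseteq\mathcal O(\Pi(\theta_0))$, so $V(g\theta_0)=V(\theta_0)$ for $g\in\mathcal G$. It follows that

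$$
S(g\theta_0)=gS(\theta_0),\qquad g\in\mathcal G. \tag{15}
$$

Let $\mathcal G_0\subseteq\mathcal G$ be the subgroup fixing $S(\theta_0)$ pointwise. Applying (15) to $\mathcal G_0$ proves the first condition of Definition 2.

Since $\Pi$ is admissible, $\rho$ is a mixture of uniform laws on the orbits $\mathcal O(\Pi(\theta))\theta$. On each orbit, $V$ is constant and the uniform law is invariant under the corresponding group $\mathcal G$. Hence $\rho$ is a mixture of laws of $g\theta_0$, with $\theta_0$ fixed and $g$ Haar distributed on $\mathcal G$. It suffices to check the second condition for each such law.

Let $U_0$ be Haar distributed on $\mathcal G_0$, independently of $g$. By (15), given $g$, the matrix $gU_0g^{-1}$ is Haar distributed on the group fixing $S(g\theta_0)$ pointwise. It maps $g\theta_0$ to $gU_0\theta_0$, which has the same law as $g\theta_0$. ∎

**Lemma 5.** Write $C$ as the sum of the outer products of the columns of $C^{1/2}$. By linearity, we may assume that $C=bb^\top$, where $b=\Pi b$ is $\Pi$-invariant.

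Fix the observations $y_1,\dots,y_{t-1}$, which also fixes the actions. With $\varphi$ the standard Gaussian density, the likelihood is

$$
L(\theta)=\prod_{s<t}\varphi\big(y_s-\langle E_s,M\rangle\big).
$$

For skew-symmetric $X$, let $\partial_X$ denote the derivative along $\tau\mapsto e^{\tau X}\theta$ at $\tau=0$. Then $\partial_XN=[X,N]$, and

$$
\partial_X\log L=\sum_{s<t}\eta_s\langle E_s,[X,M]\rangle=\langle X,\Gamma_{t-1}\rangle.
$$

Let $u_1,\dots,u_d$ be the columns of $\Pi$, and put $X_i=u_ib^\top-bu_i^\top$ and $f_i=u_i^\top Nb$. On each orbit of $\mathcal O(\Pi)$, the vectors $u_i$ and $b$ are constant. Moreover, $e^{\tau X_i}\in\mathcal O(\Pi)$ preserves the uniform law on that orbit. Hence $\partial_{X_i}(f_iL)$ integrates to zero on every orbit, and by admissibility it integrates to zero under $\rho$. Integrating over the observations gives

$$
\mathbb E\big[\partial_{X_i}f_i+f_i\langle X_i,\Gamma_{t-1}\rangle\big]=0. \tag{16}
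$$

Direct expansion gives

$$
\partial_{X_i}f_i=\|u_i\|^2\,b^\top Nb-\|b\|^2\,u_i^\top Nu_i,\qquad\sum_if_iX_i=\Pi NC-CN\Pi.
$$

Sum (16) over $i$, using $\sum_iu_iu_i^\top=\Pi$ and the skew-symmetry of $\Gamma_{t-1}$. This yields (7). ∎

## Appendix F: Proof of Theorem 2

Put $A_t=|E_t|$. Then $\operatorname{tr}A_t\le1$ and $E_t^2\preceq A_t\preceq I$. Since $M\succeq0$, the regret in round $t$ is at least

$$
\Delta\big(1-\langle A_t,P\rangle\big)+\epsilon\big(1-v^\top A_tv\big), \tag{17}
$$

and both terms are nonnegative.

### Part (a)

Set

$$
h=2^{-10}\min\{d^2/\Delta^2,\ d/\epsilon^2\},\qquad B=kh/64,\qquad m=k/32.
$$

The hypotheses give $d\ge2304$, so $h\ge1$ and $B\ge1$.

**Step 1: Fixing the heavily played directions.** The following objects are used only in the analysis. Start from $G_0=0$. For $t\ge1$, let $W_t$ be the span of the eigenvectors of $G_{t-1}$ with eigenvalue greater than $h$. Let $\Pi_t$ project onto $(W_t+PW_t)^\perp$, and put

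$$
\chi_t=\mathbf 1\{\operatorname{tr}G_{t-1}<B\},\qquad C_t=\chi_t\Pi_tA_t\Pi_t,\qquad G_t=G_{t-1}+C_t.
$$

The matrix $C_t$ annihilates $W_t$. Thus $G_t$ agrees with $G_{t-1}$ on $W_t$, and its eigenvalues on $W_t^\perp$ are at most $h+1$. By induction,

$$
W_t\subseteq W_{t+1},\qquad\|G_t\|\le2h,\qquad\operatorname{tr}G_t\le2B,\qquad\dim W_t\le2B/h=m. \tag{18}
$$

Since $P$ maps $W_t+PW_t$ into itself, $\Pi_t$ commutes with $P$. Hence $Q_t=P\Pi_t$ is a projector, and $P-Q_t$ projects onto $PW_t$. The sequences $\Pi_t$, $Q_t$ and $\chi_t$ are nonincreasing, and

$$
\operatorname{tr}\Pi_t\ge d-2m\ge d/2,\qquad\operatorname{tr}Q_t\ge k-m.
$$

Fix the observations. We claim that $\Pi_t$ is admissible and $G_{t-1}$ is $\Pi_t$-invariant. This holds for $t=1$, where $\Pi_1=I$. If it holds for $t$, then $C_t$, $G_t$ and $W_{t+1}$ are $\Pi_t$-invariant. Lemma 4 with $V=\ker\Pi_t+W_{t+1}$ shows that $\Pi_{t+1}$ is admissible. Since $\mathcal O(\Pi_{t+1})\subseteq\mathcal O(\Pi_t)$, the matrix $G_t$ is $\Pi_{t+1}$-invariant. This proves the claim.

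Lemma 4 with $V=\ker\Pi_t$ shows that $Q_t$ is also admissible. Both $P$ and $G_t$ are $Q_t$-invariant. So is $Q_{t+1}$, which is a function of them.

**Step 2: Projected scores.** Let $\mathcal F_t=\sigma(\theta,Y_1,\dots,Y_t)$. The objects $E_t$, $\chi_t$, $\Pi_t$, $G_t$ and $Q_{t+1}$ are $\mathcal F_{t-1}$-measurable. Define the martingales

$$
\tilde\Gamma_t=\sum_{s\le t}\eta_s\chi_s\Pi_s[E_s,M]\Pi_s,\qquad
\hat\Gamma_t=\sum_{s\le t}\eta_s\chi_sQ_s[E_s,M]Q_s.
$$

Suppose that $Z$ is bounded and $\mathcal F_{t-1}$-measurable, with $Z=\chi_t\Pi_tZ\Pi_t$. Monotonicity of $\Pi_s$ and $\chi_s$, followed by the martingale property, gives

$$
\mathbb E\langle Z,\Gamma_{t-1}\rangle=\mathbb E\langle Z,\tilde\Gamma_{t-1}\rangle=\mathbb E\langle Z,\tilde\Gamma_n\rangle. \tag{19}
$$

The same holds with $(Q_t,\hat\Gamma)$ in place of $(\Pi_t,\tilde\Gamma)$.

Let $F=\mathbb E\langle G_n,P\rangle$. Since $E_s^2\preceq A_s$,

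$$
\chi_s\|Q_sE_s\|_F^2\le\langle C_s,P\rangle,\qquad\chi_s\|\Pi_sE_s\|_F^2\le\operatorname{tr}C_s.
$$

By (6) and the identity $Q_s[E_s,P]Q_s=0$,

$$
\begin{aligned}
\|\Pi_s[E_s,M]\Pi_s\|_F&\le2\Delta\|Q_sE_s\|_F+2\epsilon\|\Pi_sE_s\|_F,\\
\|Q_s[E_s,M]Q_s\|_F&\le2\epsilon\|Q_sE_s\|_F.
\end{aligned}
$$

Orthogonality of martingale increments now gives

$$
\mathbb E\|\tilde\Gamma_n\|_F^2\le8\Delta^2F+16\epsilon^2B,\qquad\mathbb E\|\hat\Gamma_n\|_F^2\le4\epsilon^2F. \tag{20}
$$

**Step 3: Little of $G_n$ lies in the plateau.** Apply (7) with $(\Pi_t,C_t)$ and $N=P$. Sum over $t$ and use (19) with $Z=PC_t$. This gives

$$
\frac d2F\le2kB-2\,\mathbb E\langle PG_n,\tilde\Gamma_n\rangle.
$$

By (18), $\mathbb E\|PG_n\|_F^2\le2hF$. The Cauchy–Schwarz inequality, (20) and the choice of $h$ yield

$$
\frac d2F\le2kB+8\sqrt{h\Delta^2F^2+2h\epsilon^2BF}\le2kB+\frac{dF+B}4.
$$

Therefore

$$
F\le9kB/d\le B/4. \tag{21}
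$$

**Step 4: The spike stays hidden while $\chi_t=1$.** Fix $t\le n$. Put $Z_s=Q_s-Q_{s+1}$ for $s<t$, and $Z_t=\chi_tQ_tA_tQ_t$.

Each $Z_s$ is $\mathcal F_{s-1}$-measurable and $Q_s$-invariant. It satisfies $0\preceq Z_s\preceq I$ and $Z_s=\chi_sQ_sZ_sQ_s$. The ranges of these matrices are mutually orthogonal, and their traces sum to at most $m+1$. In particular,

$$
\Big\|\sum_{s\le t}Q_svv^\top Z_s\Big\|_F^2=\sum_{s\le t}\|Q_sv\|^2\|Z_sv\|^2\le1.
$$

Let $w=\mathbb E\sum_{s\le t}v^\top Z_sv$. Apply (7) with $(Q_s,Z_s)$ and $N=vv^\top$, and sum over $s\le t$. By (19) for $\hat\Gamma$, the Cauchy–Schwarz inequality and (20),

$$
(k-m)w\le m+1+4\epsilon\sqrt F.
$$

By (21), $\epsilon^2F\le9k^2/2^{16}$. Since $k\ge64$, the right-hand side is at most $(2+1+3)k/64$. Hence $w\le6/62<1/8$.

Finally, $v=(P-Q_t)v+Q_tv$ and $P-Q_t=\sum_{s<t}Z_s$. It follows that

$$
\mathbb E[\chi_tv^\top A_tv]\le2\,\mathbb E\big[\|(P-Q_t)v\|^2+v^\top Z_tv\big]=2w\le\tfrac14. \tag{22}
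$$

**Step 5: Regret.** Let $p=\Pr(\operatorname{tr}G_n\ge B)$. Because $\Pi_t$ commutes with $P$,

$$
1-\langle A_t,P\rangle\ge\langle A_t,I-P\rangle\ge\langle C_t,I-P\rangle.
$$

The first term of (17), together with (21), therefore gives

$$
R_n\ge\Delta(\mathbb E\operatorname{tr}G_n-F)\ge\Delta B\,(p-\tfrac14).
$$

Since $\Pr(\chi_t=0)\le p$, the second term of (17), together with (22), gives

$$
R_n\ge n\epsilon\,(\tfrac34-p).
$$

Use the first bound if $p\ge1/2$ and the second otherwise. We obtain $R_n\ge\frac14\min\{\Delta B,n\epsilon\}$, which implies (8).

### Part (b)

Here $\|[E_s,M]\|_F\le2\epsilon$, so $\mathbb E\|\Gamma_{t-1}\|_F^2\le4\epsilon^2n$. Apply (7) with $\Pi=I$, $C=A_t$ and $N=vv^\top$ to obtain

$$
\mathbb E\,v^\top A_tv\le\frac{1+4\epsilon\sqrt n}{d}\le\frac1d+\frac14\le\frac34.
$$

By (17), $R_n\ge n\epsilon/4$. ∎

## Appendix G: Proof of Corollary 1

**Upper bound.** If $\Psi=n$, every policy has regret at most $2\Psi$. Otherwise, use Theorem 1 with $\epsilon=\Psi/n$. Then $\Psi^2\ge d^2n$, and at least one of $\Psi^3\ge dkn^2$ and $\Psi^2\ge kd^{3/2}n$ holds. Thus (5) is $O(\ell^5\Psi)$. For the bilinear bandit, use Section II-B and $\Psi(2d,2k,n)\le3\Psi(d,k,n)$.

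**Lower bound.** Put

$$
\Phi_k=\min\{n,\ (dk)^{1/3}n^{2/3},\ k^{1/2}d^{3/4}\sqrt n\},
$$

so that $\Psi\le\min\{n,d\sqrt n\}+\Phi_k$. Theorem 2(b) gives $R^*=\Omega(\min\{n,d\sqrt n\})$ for every $k$. It remains to show that $R^*=\Omega(\Phi_k)$.

Let $k'=\min\{k,\lfloor d/36\rfloor\}$. If $k'<64$, then $k<2304$. Hence $\Phi_k\le48\min\{n,d\sqrt n\}$, and we are done.

Otherwise $k'\ge k/72$, so $\Phi_{k'}\ge\Phi_k/9$. Apply Theorem 2(a) at rank $k'$ with

$$
\epsilon=\frac{\Phi_{k'}}{2n},\qquad\Delta=\min\{\tfrac12,\ \epsilon\sqrt d\}.
$$

The matrix (6) satisfies $0\preceq M\preceq I$ and has rank $k'\le k$. Moreover, $n\epsilon=\Phi_{k'}/2$, and

$$
\frac{k'd^2}{\Delta}\ge\frac{k'd\Delta}{\epsilon^2}=\min\Big\{\frac{2k'dn^2}{\Phi_{k'}^2},\ \frac{2k'd^{3/2}n}{\Phi_{k'}}\Big\}\ge2\Phi_{k'}.
$$

By (8), $R^*\ge2^{-19}\Phi_{k'}$. ∎
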